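# How Many Signals Can the Eigenvalue-Ratio Detector Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalue-ratio detector decides that a signal is present when the condition number of the sample covariance matrix is large. With $K$ receivers and $N>K$ samples, it is usually assumed to handle any number $P<K$ of simultaneous signals. We ask whether switching such signals on can make it *less* likely to raise an alarm, allowing arbitrary waveforms in white complex Gaussian noise. We first prove that, at every finite size, threshold and signal-to-noise ratio (SNR), the hardest signal matrix has $P$ equal non-zero singular values. We then fix the false-alarm probability and let the dimensions grow, with $K/N$ and $P/K$ tending to limits in $(0,1)$. The critical number of signals is $P_c=KN/(K+N)$. If $\lim P/P_c<1$, the worst-case missed-detection probability vanishes exactly when the SNR is much larger than $N^{-1/3}$. If $P=P_c+O(N^{2/3})$, this order becomes $N^{-1/6}$. If $\lim P/P_c>1$, the detector has an SNR wall, which we characterize exactly: at each fixed positive SNR below the wall, some signal is missed with probability tending to one.

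## I. Introduction

Eigenvalue-based detection was proposed in [2], [3] for spectrum sensing in Cognitive Radio. Its statistic $T$ is the ratio of the extreme eigenvalues of the sample covariance matrix. The noise power cancels in this ratio, so the detector avoids the SNR wall that an uncertain noise power imposes on energy detection [4].

Penna and Garello [1] derived asymptotic error probabilities for $T$ with $P$ simultaneous signals. They require $P<K$, obtain the identifiability condition $\rho>1/\sqrt{KN}$ on the SNR $\rho$ of a single signal, and argue that a Gaussian signal model is adequate at low SNR. Their asymptotics keep $P$ fixed. A receiver controls neither the number of transmitters nor their waveforms, so it is natural to ask whether $P<K$ really guarantees that signals push $T$ upwards.

We show that it does not. In the proportional regime of Sec. II, the correct condition is
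$$\frac1P\ \ge\ \frac1K+\frac1N .$$
More precisely, for complex Gaussian noise we obtain:

- *a)* the least favourable signal at every finite size, and the sign of its effect at low SNR;
- *b)* in the proportional regime, the smallest limit of $T$ that $P$ signals can produce, in closed form, and the resulting SNR wall;
- *c)* in the same regime, the limiting worst-case missed-detection probability when the SNR tends to zero.

Work after [1] has treated a single source [6] and several Gaussian sources [7]. Hachem, Hardy and Najim [8] obtained the joint Tracy–Widom law of the extreme eigenvalues for Gaussian data with general covariance and regular edges. The wall found in [5] for the ratio detector is caused by correlated noise, whereas here the noise is exactly white. For a *given* deterministic signal, the limiting spectrum and its edges are known [9]–[11], and edge fluctuations are studied in [12]. To our knowledge, the optimization over signals of given rank has not been considered.

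Earlier finite-size comparisons concern tests with convex acceptance regions [13] or tests that increase in every eigenvalue [14], [15]. The ratio test is of neither kind. Like [15], we compare eigenvalue diffusions, but we couple their partial sums, with a construction borrowed from flows of branching processes [16].

Sec. II gives the model and Sec. III the finite-size results. Sec. IV determines the critical number of signals, and Sec. V treats vanishing SNR. Sec. VI gives examples and Sec. VII concludes. The fluctuation theorem used in Sec. V is proved in the Appendix.

## II. Detection of arbitrary signals

*Notational remark.* Eigenvalues are listed in decreasing order. We write $\mathbf x\prec\mathbf y$ if $\sum_{i\le k}x_i\le\sum_{i\le k}y_i$ for all $k$, with equal totals. A function is Schur-convex if it is non-decreasing for $\prec$. The indicator of an event is $I_{\{\cdot\}}$, and $C$ denotes constants.

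### A. Signal model

Let $1\le P<K<N$ and $\alpha\triangleq N-K$. The received $K\times N$ matrix is
$$\mathbf Y=\mathbf M+\mathbf V,\qquad \mathbf M=\mathbf{HS},$$
where $\mathbf H$ is the $K\times P$ channel and $\mathbf S$ contains the $P$ waveforms. The entries of $\mathbf V$ are independent circular complex Gaussian variables. Since the detector is scale invariant, we take their variance to be $1$.

We treat $\mathbf M$ as an arbitrary fixed matrix of rank at most $P$. Random signals independent of the noise are handled by conditioning. Let $\boldsymbol\omega$ and $\mathbf l$ be the eigenvalue vectors of $\mathbf{MM}^H$ and $\mathbf{YY}^H$. The law of $\mathbf l$ depends on $\mathbf M$ only through $\boldsymbol\omega$. The SNR and the test statistic are
$$\rho\triangleq\frac1{KN}\sum_i\omega_i,\qquad T\triangleq\frac{l_1}{l_K}.$$

### B. Error probabilities

Hypothesis $\mathcal H_0$ is $\mathbf M=\mathbf 0$. For a threshold $\gamma>1$, put $P_{fa}=\Pr(T\ge\gamma\mid\mathcal H_0)$ and $P_{md}=\Pr(T<\gamma\mid\mathbf M)$. Let $P^\star_{md}$ be the supremum of $P_{md}$ over signals with rank at most $P$ and SNR $\rho$.

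A signal is *balanced* if
$$\omega_1=\dots=\omega_P=a\triangleq\rho KN/P,\qquad \omega_{P+1}=\dots=\omega_K=0 .$$
An example is given by $P$ orthogonal tones of equal amplitude, received through orthogonal channel vectors of equal norm.

In the *proportional regime*, $N\to\infty$,
$$c\triangleq K/N\to\bar c\in(0,1),\qquad p\triangleq P/K\to\bar p\in(0,1),$$
and $\gamma$ is chosen so that $P_{fa}$ has a fixed value in $(0,1)$.

## III. Finite-size analysis

### A. The least favourable signal

**Theorem III.1.** *Preservation of majorization.* Let two signals satisfy $\boldsymbol\omega\prec\boldsymbol\omega'$, and let $\mathbf l,\mathbf l'$ be the corresponding received eigenvalues. Then $\mathrm E f(\mathbf l)\le\mathrm E f(\mathbf l')$ for every bounded measurable Schur-convex $f$. In particular, for all $\gamma$ and $\rho$, the balanced signal attains $P^\star_{md}$.

**Proof.** Adding $\epsilon(K+1-i)$ to both $\omega_i$ and $\omega_i'$ preserves $\prec$, and Gaussian laws are continuous in total variation in their mean. We may therefore assume that both vectors have distinct positive entries.

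Replace $\mathbf V$ by a Brownian matrix that equals $\mathbf V$ at time $1$. By [17], the eigenvalues remain distinct and positive and satisfy
$$dl_i=\sqrt{2l_i}\,dw_i+\Big(N+\sum_{j\ne i}\frac{l_i+l_j}{l_i-l_j}\Big)dt,$$
with independent real Brownian motions $w_i$. The partial sums $X_k=l_1+\dots+l_k$ thus form a diffusion in an open convex set $\mathcal D$, with covariation and drift
$$d\langle X_k,X_m\rangle=2\min(X_k,X_m)\,dt,\qquad \beta_k=kN+\sum_{i\le k<j}\frac{l_i+l_j}{l_i-l_j}.\tag{1}$$

For $i\le k<j$,
$$\frac{\partial\beta_k}{\partial l_i}=-\sum_{m>k}\frac{2l_m}{(l_i-l_m)^2},\qquad \frac{\partial\beta_k}{\partial l_j}=\sum_{m\le k}\frac{2l_m}{(l_m-l_j)^2}.$$
The first expression is non-increasing in $i$. The second is positive and decreasing in $j$. Since $\partial_{X_m}=\partial_{l_m}-\partial_{l_{m+1}}$ for $m<K$ and $\partial_{X_K}=\partial_{l_K}$, we get
$$\partial\beta_k/\partial X_m\ge0\qquad(m\ne k).\tag{2}$$

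Consider a diffusion $\mathbf Z=(\mathbf X,\mathbf X')$ in $\mathcal D^2$, started at the partial sums of $\boldsymbol\omega$ and $\boldsymbol\omega'$. Give each half the drift in (1), and set $d\langle Z_i,Z_j\rangle=2\min(Z_i,Z_j)\,dt$ for *all* $2K$ coordinates. This covariance is continuous and positive semidefinite, so a weak solution exists until it leaves $\mathcal D^2$. The coefficients in (1) are smooth and non-degenerate in $\mathcal D$. Hence each half is a copy of the eigenvalue process, and the exit time is infinite.

The difference $D_k=X_k-X_k'$ satisfies $d\langle D_k\rangle=2|D_k|\,dt$, so its local time at zero vanishes [18, Lemma IX.3.3]. Stop both halves when either leaves a compact convex subset of $\mathcal D$. On this set, (2) gives
$$I_{\{D_k>0\}}\big(\beta_k(\mathbf X)-\beta_k(\mathbf X')\big)\le C\sum_m D_m^+ .$$
Since $D_k(0)\le0$, Tanaka's formula yields, for the stopped process,
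$$\mathrm E\sum_kD_k^+(t)\le CK\int_0^t\mathrm E\sum_kD_k^+(t')\,dt' .$$
By Gronwall's lemma the left side vanishes. Exhausting $\mathcal D$ gives $X_k(1)\le X_k'(1)$ for all $k$. The totals $X_K(1)$ and $X_K'(1)$ have the same mean, so they are equal. Thus $\mathbf l\prec\mathbf l'$ almost surely, which proves the first claim.

Finally, $\mathbf l\prec\mathbf l'$ implies $l_1\le l_1'$ and $l_K\ge l_K'$, so $I_{\{T\ge\gamma\}}$ is Schur-convex. The balanced vector is majorized by every non-negative vector with the same sum and at most $P$ non-zero entries. ∎

### B. Weak signals

**Theorem III.2.** *Effect of a weak signal.* Let $\tau_j=\sum_i\omega_i^j$. For every $\gamma>1$ there is $\Gamma=\Gamma(K,N,\gamma)>0$ such that every signal satisfies
$$\Big|\,1-P_{md}-P_{fa}-\Gamma e^{-\tau_1}\big[(KN+1)\tau_2-(K+N)\tau_1^2\big]\Big|\le\frac{\tau_1^3}{6}.\tag{3}$$
Consequently, for all sufficiently small $\rho>0$:

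- (i) $P_{fa}+P^\star_{md}<1$ if $P<(KN+1)/(K+N)$;
- (ii) $P_{fa}+P^\star_{md}>1$ if $P>(KN+1)/(K+N)$.

**Proof.** By [19], the likelihood ratio of $\mathbf l$ with respect to $\mathcal H_0$ is
$$e^{-\tau_1}\sum_\pi\frac{s_\pi(\boldsymbol\omega)s_\pi(\mathbf l)}{(K)_\pi(N)_\pi},\tag{4}$$
where $\pi$ runs over partitions, $s_\pi$ is the Schur polynomial, and $(x)_\pi=\prod_{(i,j)\in\pi}(x+j-i)$. The quantity $1-P_{md}-P_{fa}$ is the covariance of (4) with $I_{\{T\ge\gamma\}}$ under $\mathcal H_0$.

The terms of (4) are non-negative. Since (4) has mean one for all $\boldsymbol\omega$, those with $|\pi|=n$ have total mean $e^{-\tau_1}\tau_1^n/n!$. Degrees $n\ge3$ therefore contribute at most $\tau_1^3/6$ in absolute value.

Put $m_j=\sum_i l_i^j$. Under $\mathcal H_0$, $m_1$ is independent of $T$, so among the remaining terms only the multiple of $m_2$ contributes. The two Schur polynomials of degree two are $(m_1^2\pm m_2)/2$, so the coefficient of $m_2$ is
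$$e^{-\tau_1}\,\frac{(KN+1)\tau_2-(K+N)\tau_1^2}{2KN(K^2-1)(N^2-1)} .$$

It remains to show that $\mathrm{Cov}(I_{\{T\ge\gamma\}},m_2)>0$. The null density is proportional to $\prod_{i<j}(l_i-l_j)^2\prod_i l_i^\alpha e^{-l_i}$. Integration by parts along the vector field $(l_i^2)_i$ gives, for smooth $\chi$ with compactly supported derivative,
$$\mathrm E\big[\chi(T)\big(m_2-(K+N)m_1\big)\big]=\mathrm E\big[\chi'(T)\,T\,(l_1-l_K)\big].$$
Taking $\chi=1$, and using the independence of $m_1$ and $T$, shows that the left side is $\mathrm{Cov}(\chi(T),m_2)$. Letting $\chi$ approach the step at $\gamma$ gives
$$\mathrm{Cov}(I_{\{T\ge\gamma\}},m_2)=\gamma f_{T|\mathcal H_0}(\gamma)\,\mathrm E[l_1-l_K\mid T=\gamma]>0,$$
where $f_{T|\mathcal H_0}$ is the null density of $T$. This proves (3). For the balanced signal $\tau_2=\tau_1^2/P$, so Theorem III.1 gives (i) and (ii). ∎

### C. Interpretation of the results

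The number $(K+N)/(KN+1)$ is the mean of $m_2/m_1^2$ for pure noise [20]. A weak signal therefore suppresses alarms when its spectrum is flatter, by this measure, than that of noise. This is possible even though the signal has deficient rank.

The Gaussian signal model conceals the effect. If the columns of $\mathbf M$ are independent circular Gaussian vectors with covariance $\mathbf C\neq\mathbf 0$, the bracket in (3) has mean
$$N(N^2-1)\big[K\,\mathrm{tr}\,\mathbf C^2-(\mathrm{tr}\,\mathbf C)^2\big],$$
which is positive whenever $P<K$.

## IV. The critical number of signals

By Theorem III.1 it is enough to study balanced signals. We now do so at all SNRs.

### A. Relevant results from Random Matrix Theory

For real parameters $0<P<K<N$ and $a\ge0$, define
$$b(x)\triangleq1+\frac{K-P}{x}+\frac{P}{x-a},\qquad A(x)\triangleq xb(x),\qquad \Lambda(x)\triangleq\frac{A(x)(A(x)+\alpha)}{x}.$$
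With $h=Pa/(x-a)$, we have $A=x+K+h$ and $A'=1-Pa/(x-a)^2$.

**Lemma IV.1.** *Outer critical points.* Let $J=\{x<0:A'(x)>0\}$. There are non-degenerate critical points $x_+>a$ and $x_-\in J$ of $\Lambda$ such that:

- (i) on $(a,\infty)$, $\Lambda'$ has the sign of $x-x_+$, and $A'(x_+)>0$;
- (ii) on $J$, $\Lambda'$ has the sign of $x_--x$, and $b>0$ on $(-\infty,x_-]$.

**Proof.** On $(a,\infty)$, the function $\Lambda=x+2(K+h)+(K+h)^2/x+\alpha b$ has positive second derivative and diverges at both ends. At any critical point,
$$\Lambda=(2A+\alpha)A',\tag{5}$$
which gives $A'(x_+)>0$.

On $(-\infty,0)$, $b$ decreases from $1$ to $-\infty$, while $|b'|$ increases and $xb'>0$. On the half-line where $b>0$, we have $A'=b+xb'>0$. There,
$$\Lambda'/|b'|=b^2/|b'|-2A-\alpha$$
has negative derivative and goes from $+\infty$ to $-\alpha$. Its zero is $x_-$. At the remaining points of $J$ we have $b\le0$, so $\Lambda'=b(A'+xb')+\alpha b'<0$. ∎

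With $a=\rho KN/P$, set
$$\lambda_\pm\triangleq\Lambda(x_\pm),\qquad\kappa(\rho)\triangleq\lambda_+/\lambda_- .$$
Both $\lambda_\pm$ are positive: at $x_-$ we have $2A+\alpha=b^2/|b'|$, and (5) applies. These quantities are smooth in the parameters. At $\rho=0$, $x_\pm=\pm\sqrt{KN}$ and $\lambda_\pm=(\sqrt N\pm\sqrt K)^2$. By homogeneity, $\kappa$ depends only on $\rho,c,p$. We write $\bar\kappa$ for this function at $(\bar c,\bar p)$.

**Theorem IV.2.** *Limit of the statistic.* In the proportional regime, if the signal is balanced and $\rho\to\bar\rho\in[0,\infty]$, then $T\to\bar\kappa(\bar\rho)$ in probability, where $\bar\kappa(\infty)=\infty$.

**Proof.** For $0<\bar\rho<\infty$ this follows from three known results.

1. The empirical law of the $l_i/N$ has a deterministic limit [9].
2. The extreme points of the support of this limit, and of its finite-$N$ deterministic equivalent, are the values of $\Lambda/N$ at the finite ends of the two unbounded components of $\{\Lambda'>0,\ b>0\}$ [11, Theorem 1.3]. By Lemma IV.1 these ends are $x_\pm$.
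3. A compact subinterval of $(0,\infty)$ that stays away from these supports eventually contains no $l_i/N$, almost surely [10] (see also [11, Theorem 1.1]).

In addition, $l_1/N$ is bounded in probability, and $l_K$ is stochastically larger than under $\mathcal H_0$ [14], [15]. Hence $l_1/N$ and $l_K/N$ converge to the limits of $\lambda_\pm/N$.

The cases $\bar\rho=0$ and $\bar\rho=\infty$ follow from Weyl's inequalities for singular values, since $\omega_1=a$ and $\omega_K=0$. ∎

### B. Dependence of the limit on the SNR

Define
$$P_c\triangleq\frac{KN}{K+N},\qquad \eta_*\triangleq P-\sqrt{(K-P)(N-P)} .$$
Then $\eta_*>0$ exactly when $P>P_c$.

**Theorem IV.3.** *Shape of $\kappa$.* The function $\kappa$ tends to infinity with $\rho$, and:

- (i) If $P\le P_c$, it is strictly increasing on $[0,\infty)$.
- (ii) If $P>P_c$, it is strictly decreasing on $[0,\rho_*]$ and strictly increasing afterwards. With $r=\sqrt{K+N+2\eta_*}$,
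$$\rho_*=\frac{P}{KN}\big(\eta_*+r\sqrt{\eta_*}\big),\qquad \kappa(\rho_*)=\frac{r+2\sqrt P}{r-2\sqrt P}.\tag{6}$$
In particular, the equation $\kappa(\rho)=\kappa(0)$ has exactly one positive root $\rho_w$, and $\rho_w>\rho_*$.

**Proof.** Since $\Lambda=xb^2+\alpha b$, we have $\lambda_+>a$ and $\lambda_-<\alpha$. Hence $\kappa\to\infty$.

*Step 1: the derivative.* Let $a>0$, $\xi=x-a$ and $\xi_\pm=x_\pm-a$. At fixed $x$, $\partial_a\Lambda=(2A+\alpha)P/\xi^2$. Dividing by (5) gives
$$\frac{d\log\kappa}{da}=\frac{P}{\xi_+^2-Pa}-\frac{P}{\xi_-^2-Pa}.\tag{7}$$
Both denominators are positive by Lemma IV.1. So $\kappa'$ has the sign of $|\xi_-|-\xi_+$.

*Step 2: even and odd parts.* Let
$$F(\xi)\triangleq-x^2\Lambda'(x)=A(A+\alpha)-(2A+\alpha)xA',\qquad B\triangleq 2a+K+N .$$
Recall that $h=Pa/\xi$. Substituting $A=\xi+h+a+K$ and $xA'=\xi-h+a-h^2/P$ gives $F=F_e+F_o$, where
$$F_e=KN+2Pa-a^2-\xi^2+\Big(3+\frac BP\Big)h^2,\qquad F_o=\frac{2h}{P}\big(PB-\xi^2+h^2\big).\tag{8}$$
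Here $F_e$ is even in $\xi$ and $F_o$ is odd.

Let $\eta>0$ solve $\eta(\eta+B)=a^2$. Equivalently,
$$a=\eta+\sqrt{\eta(K+N+2\eta)},\tag{9}$$
so $\eta$ increases from $0$ to $\infty$ with $a$. Put $\xi_0=\sqrt{P(\eta+B)}$, at which point $h=\sqrt{P\eta}$. On $(0,\infty)$, $F_o$ has the sign of $\xi_0-\xi$. Moreover $\xi_0^2>Pa$, and $\xi_0>a$ exactly when $\eta<P$. Substitution in (8) gives
$$F(\pm\xi_0)=D\triangleq(K-P)(N-P)-(P-\eta)^2.\tag{10}$$

*Step 3: comparison of the critical points.* By Lemma IV.1, $F(\xi)$ has the sign of $\xi_+-\xi$ when $\xi>0$, and the sign of $\xi-\xi_-$ when $a+\xi\in J$. Also $|\xi_-|>a$. There are three cases.

- *$D>0$.* Then $\xi_+>\xi_0$, so $F(-\xi_+)=-2F_o(\xi_+)>0$. If $\xi_+>a$, then $a-\xi_+\in J$, and therefore $|\xi_-|>\xi_+$. If $\xi_+\le a$, the same inequality is immediate.
- *$D\le0$ and $\eta\ge P$.* Then $\xi_+\le\xi_0\le a<|\xi_-|$.
- *$D\le0$ and $\eta<P$.* Then $a-\xi_0\in J$, and (10) gives $|\xi_-|\le\xi_0$. Hence $F(|\xi_-|)=2F_o(|\xi_-|)\ge0$, so $|\xi_-|\le\xi_+$. The inequalities are strict if $D<0$. If $D=0$, then $\xi_\pm=\pm\xi_0$.

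The third case occurs exactly when $\eta\le\eta_*$. Thus $\kappa'$ has the sign of $\eta-\eta_*$. With (9), this proves the monotonicity claims and the formula for $\rho_*$.

*Step 4: the minimum.* At $\eta=\eta_*$ we have $B=r(r+2\sqrt\eta)$ and $\xi_0=\sqrt P(r+\sqrt\eta)$. At $\xi=\pm\xi_0$, therefore,
$$2A+\alpha=B+2(\xi+h)=(r\pm2\sqrt P)(r+2\sqrt\eta).$$
The factor $A'$ takes the same value at both points, so (5) gives (6). ∎

### C. The SNR wall

**Theorem IV.4.** *Phase transition in the number of signals.* Consider the proportional regime, with $\rho\to\bar\rho\in(0,\infty]$.

- (i) If $\bar p\le1/(1+\bar c)$, then $P^\star_{md}\to0$.
- (ii) If $\bar p>1/(1+\bar c)$, let $\bar\rho_w$ be the root in Theorem IV.3 at $(\bar c,\bar p)$. Then $P^\star_{md}\to1$ if $\bar\rho<\bar\rho_w$, and $P^\star_{md}\to0$ if $\bar\rho>\bar\rho_w$.

Moreover, for every sequence of signals of rank at most $P$, whatever their SNR, $\Pr(T<\min\bar\kappa-\epsilon)\to0$ for each $\epsilon>0$. The constant $\min\bar\kappa$ cannot be improved.

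**Proof.** By Theorem IV.2, $\gamma\to\bar\kappa(0)$, and $T\to\bar\kappa(\bar\rho)$ for balanced signals. Theorem IV.3 compares these limits, and Theorem III.1 identifies the balanced signal with the worst case. The last claim follows in the same way along subsequences on which $\rho$ converges in $[0,\infty]$. ∎

In matrix terms, and in the proportional limit, a fixed matrix of rank at most $P_c$ cannot improve the condition number of a Gaussian matrix to which it is added. Above $P_c$, formula (6) gives the best possible improvement.

## V. Missed-detection probability at vanishing SNR

As in [1], let $\mu_\pm=(\bar c^{1/2}\pm1)^2$ and $\nu_\pm=(\bar c^{1/2}\pm1)(\bar c^{-1/2}\pm1)^{1/3}$. Let $\mathcal W,\mathcal W'$ be independent Tracy–Widom variables of order $2$. Let $G$ be the distribution function of $\frac{\nu_+}{\mu_+}\mathcal W+\frac{|\nu_-|}{\mu_-}\mathcal W'$.

**Theorem V.1.** *Joint edge fluctuations.* In the proportional regime, for balanced signals with $\rho\to0$ (including $\rho=0$),
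$$\Big(\frac{l_1-\lambda_+}{\nu_+N^{1/3}},\ \frac{l_K-\lambda_-}{\nu_-N^{1/3}}\Big)\to(\mathcal W,\mathcal W')\quad\text{in distribution.}$$

The proof is in the Appendix.

**Theorem V.2.** *Worst-case performance.* In the proportional regime, if $\rho\to0$, then
$$P^\star_{md}=G\Big(G^{-1}(1-P_{fa})-N^{2/3}\log\frac{\kappa(\rho)}{\kappa(0)}\Big)+o(1),\tag{11}$$
where
$$\log\frac{\kappa(\rho)}{\kappa(0)}=\frac{2+o(1)}{\sqrt c}\Big(\frac1p-1-c\Big)\rho^2+\frac{2+o(1)}{\sqrt c\,(1+c)p^2}\,\rho^4.\tag{12}$$
Consequently, for an arbitrary sequence of SNRs:

- (i) If $\bar p<1/(1+\bar c)$, then $P^\star_{md}\to0$ if and only if $N^{1/3}\rho\to\infty$.
- (ii) If $P=P_c+O(N^{2/3})$, then $P^\star_{md}\to0$ if and only if $N^{1/6}\rho\to\infty$.

**Proof.** By Theorem V.1, the distribution function of $N^{2/3}\log(T/\kappa(\rho))$ converges to $G$ for balanced signals. The convergence is uniform because $G$ is continuous. Since $G$ is strictly increasing, the case $\rho=0$ gives $N^{2/3}\log(\gamma/\kappa(0))\to G^{-1}(1-P_{fa})$. Theorem III.1 now yields (11).

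For (12), the following estimates hold uniformly for $a=o(N)$. We have $\xi_\pm\sim\pm\sqrt{KN}$, and $\xi_0$ is of order $N$. For $|\xi|$ of order $N$, (8) shows that both $F$ and $PB-\xi^2+h^2$ have derivative $-1+o(1)$ with respect to $\xi^2$. Starting from (10), three applications of the mean value theorem give
$$\xi_+^2-\xi_0^2=(1+o(1))D,\qquad F(-\xi_+)=-2F_o(\xi_+)=\frac{(4+o(1))aD}{\sqrt{KN}},$$
$$\xi_-^2-\xi_+^2=(1+o(1))F(-\xi_+).$$
By (7), (9) and (10),
$$\frac{d\log\kappa}{da}=\frac{(4+o(1))PaD}{(KN)^{5/2}},\qquad D=KN-P(K+N)+\frac{(2+o(1))Pa^2}{K+N}.$$
Integrating and substituting $a=\rho KN/P$ gives (12).

For (i) and (ii), pass to subsequences on which $\rho$ converges in $[0,\infty]$. A positive limit is covered by Theorem IV.4. If the limit is zero, use (11) and (12), noting that $1/p-1-c=O(N^{-1/3})$ in case (ii). ∎

## VI. Numerical examples

The table evaluates the closed forms (6) at three sets of dimensions. These are values of the asymptotic formulae, not simulations. The last column is the single-signal identifiability level of [1].

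| $K$ | $N$ | $P$ | $P_c$ | $\kappa(0)$ | $\kappa(\rho_*)$ | $\rho_*$ | $1/\sqrt{KN}$ |
|---|---|---|---|---|---|---|---|
| 100 | 1000 | 95 | 90.9 | 3.705 | 3.689 | 0.196 | 0.0032 |
| 100 | 200 | 90 | 66.7 | 33.97 | 28.80 | 0.946 | 0.0071 |
| 100 | 125 | 90 | 55.6 | 322.0 | 191.9 | 1.68 | 0.0089 |

In the last row, signals stronger than the noise lower the limiting statistic by about 40%. The wall $\rho_w$ lies at a still higher SNR.

The condition $P\le P_c$ can also be read as a requirement on the sensing time:
$$N\ge \frac{KP}{K-P}.$$

## VII. Conclusion

For arbitrary waveforms in white complex Gaussian noise, balanced signals are the exact worst case for the eigenvalue-ratio detector. In the proportional regime, the detector has no SNR wall precisely when $\lim P(1/K+1/N)\le1$. Below this limit its sensitivity is of order $N^{-1/3}$, and in the window $P=P_c+O(N^{2/3})$ it is of order $N^{-1/6}$.

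At finite size, we have determined the sign of the effect only for weak signals. Whether $P\le P_c$ implies $P_{fa}+P^\star_{md}\le1$ at every size, threshold and SNR remains open.

## Appendix: Proof of Theorem V.1

We use the determinantal structure of the noncentral Wishart law (see [21]) and the steepest-descent method of [22], [8]. Throughout, $s=1/u-1$ and $s'=1/v-1$.

### A. The correlation kernel

First take distinct $\omega_i$, with $\omega_K=0$. The density of $\mathbf l$ is proportional to $\prod_{i<j}(l_i-l_j)\det[q(\omega_i,l_j)]$ [19], [21], where
$$q(\omega,x)=e^{-\omega-x}\sum_{n\ge0}\frac{\omega^nx^{n+\alpha}}{n!(n+\alpha)!}=\frac1{2\pi i}\oint_0e^{x(u-1)+\omega s}u^{-\alpha-1}du .$$
The eigenvalues are therefore determinantal with kernel $\mathcal K(x,y)=\sum_iq(\omega_i,x)\Phi_i(y)$. Here the $\Phi_i$ are the polynomials of degree less than $K$ that are biorthogonal to the $q(\omega_j,\cdot)$.

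For a polynomial $R$ with Laplace transform $\hat R$, put
$$\Phi_R(y)=-\frac1{2\pi i}\oint_1e^{-y(v-1)}v^{\alpha-1}\hat R(s')\,dv .$$
This is a polynomial of the same degree. Since $\int_0^\infty e^{-y(v-1)}q(\omega,y)dy=v^{-\alpha-1}e^{\omega s'}$, it satisfies $\int_0^\infty\Phi_R(y)q(\omega,y)dy=R(\omega)$. Choosing for $R$ the Lagrange basis gives
$$\mathcal K(x,y)=\frac{-1}{(2\pi i)^2}\oint_0du\oint_1dv\ e^{x(u-1)-y(v-1)}u^{-\alpha-1}v^{\alpha-1}\hat R_s(s'),$$
where $R_s$ interpolates $\omega\mapsto e^{s\omega}$ at the $\omega_i$.

Let $Q(z)=\prod_i(z-\omega_i)$ and $Q_i(z)=Q(z)/(z-\omega_i)$. Comparing values at the nodes shows that
$$sR_s-R_s'=\sum_ie_i(s)Q_i,\qquad e_i(s)\triangleq\frac1{2\pi i}\oint\frac{e^{sz}dz}{Q(z)(z-\omega_i)},$$
with the contour enclosing all nodes. Since $R_s(0)=1$, taking Laplace transforms gives $(s-s')\hat R_s(s')+1=\sum_ie_i(s)\hat Q_i(s')$. Hence
$$\mathcal K(x,y)=\frac1{(2\pi i)^2}\oint_0du\oint_1dv\ e^{x(u-1)-y(v-1)}\frac{W(u,v)}{u-v},\qquad W\triangleq\Big(\frac vu\Big)^{\alpha}\sum_ie_i(s)\hat Q_i(s').\tag{13}$$
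Here the $u$-contour lies in the exterior of the $v$-contour, so the omitted term $(v/u)^\alpha/(u-v)$ integrates to zero in $v$. The function $W$ is analytic for $u\ne0$, $v\ne1$, and $W(u,u)=1$.

By continuity, (13) also holds for balanced signals. Let $\varepsilon=1$ for $i\le P$ and $\varepsilon=0$ otherwise. Expanding in powers of $a$ gives
$$e_i(s)=\frac{s^K}{K!}\,{}_1F_1(P+\varepsilon;K+1;as),\qquad \hat Q_i(s)=\frac{(K-1)!}{s^K}\,{}_1F_1(\varepsilon-P;1-K;-as),$$
where the second series stops at degree $P-\varepsilon$.

### B. Asymptotics of the hypergeometric factors

Write the two series as $y_+(\zeta)$ and $y_-(\zeta)$, with $\zeta=as/K$. Let $\varphi$ be analytic near $0$, with $\varphi(0)=0$ and
$$\zeta\varphi'^2+(1-\zeta)\varphi'=p.\tag{14}$$
We claim that $y_\pm=(1+o(1))e^{\pm K\varphi}$ uniformly as $K\to\infty$ and $\zeta\to0$.

Put $\delta=\pm1/K$ and $g=\delta y_\pm'/y_\pm=\sum_kg_k\zeta^k$. Kummer's equation becomes
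$$\zeta(\delta g'+g^2)+(1+\delta-\zeta)g=p+\varepsilon\delta .$$
Thus $g_0=(p+\varepsilon\delta)/(1+\delta)$, and for $k\ge1$,
$$(1+(k+1)\delta)g_k=g_{k-1}-\sum_{i+j=k-1}g_ig_j .$$

For complex $|\delta|\le1/(2k+2)$, all divisors up to index $k$ have modulus at least $1/2$. Comparison with the power series solving $\tilde g=3+2\zeta(\tilde g+\tilde g^2)$ gives $|g_k(\delta)|\le C^{k+1}$. By the Schwarz lemma, after enlarging $C$,
$$|g_k(\pm1/K)-g_k(0)|\le C^{k+1}/K\qquad\text{for }k<n\triangleq\lfloor K/2\rfloor .$$

The degree-$n$ Taylor polynomial $L$ of $\log y_\pm$ therefore equals $\pm K\varphi+O(|\zeta|)$ on a fixed disc $|\zeta|\le\zeta_0$. The series themselves give $|y_\pm|\le e^{K|\zeta|}$. So $y_\pm e^{-L}-1$ is bounded by $e^{CK}$ on this disc, and it vanishes to order $n+1$ at $0$. It is thus at most $e^{CK}|\zeta/\zeta_0|^{n+1}$, which proves the claim.

Since $a/K\to0$, it follows that
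$$W(u,v)=e^{\psi(u)-\psi(v)}\Theta(u,v),\qquad e^{\psi(u)}\triangleq u^{-N}(1-u)^Ke^{K\varphi(as/K)}.\tag{15}$$
On compact subsets of $(\mathbb C\setminus\{0,1\})^2$, the function $\Theta$ is analytic for large $N$ and tends uniformly to $1$. Also $\Theta(u,u)=1$.

### C. Saddle points and contours

Put $X(u)=K/s+a\varphi'(as/K)$. By (14), $b(X(u))=1+s=1/u$, and therefore
$$-\psi'(u)=X(u)/u^2+\alpha/u=\Lambda(X(u)).$$
We have $X(u)/N\to\bar c/s$ and $x_\pm/N\to\pm\sqrt{\bar c}$. So there are real points $u_\pm\to\bar u_\pm\triangleq1/(1\pm\sqrt{\bar c})$ with $X(u_\pm)=x_\pm$.

Fix one edge and drop the index from $\lambda,\mu,\nu,\bar u$. The phase $f(u)=(\lambda u+\psi(u))/N$ satisfies $f'=f''=0$ at $u_\pm$. It converges to
$$\bar f(u)=\mu u-\log u+\bar c\log(1-u),\qquad\text{with}\quad \bar f'(u)=-\frac{\mu(u-\bar u)^2}{u(1-u)},\quad \bar f'''(\bar u)=-2\nu^3 .$$

We start from two circles through $\bar u$.

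- On $|u|=\bar u$, the derivative of $\Re\bar f$ with respect to $\Re u$ is $\bar c(1-\bar u)^{-2}-\bar c|1-u|^{-2}\ge0$. So $\Re\bar f$ has its unique maximum at $\bar u$.
- On $|1-v|=|1-\bar u|$, the derivative with respect to $\Re v$ is $\bar u^{-2}-|v|^{-2}$, which has the sign of $\Re v-\bar u$. So $\Re\bar f$ has its unique minimum at $\bar u$. If this circle meets $0$, where $\Re\bar f=+\infty$, indent it slightly.

Introduce local variables
$$u=u_\pm-\frac{\tilde u}{\nu N^{1/3}},\qquad v=u_\pm-\frac{\tilde v}{\nu N^{1/3}},\qquad x=\lambda+\nu N^{1/3}\tilde x,\qquad y=\lambda+\nu N^{1/3}\tilde y .$$
Both circles have a vertical tangent at $\bar u$, so they reach it through the non-real sectors of descent and ascent, respectively. Deform them inside these sectors so that, in a small fixed disc, they follow the directions $\arg\tilde u=\pm\pi/3$ and $\arg\tilde v=\pm2\pi/3$. Translate them by $u_\pm-\bar u$. Finally, separate the vertices so that $\Re\tilde u\ge1$ and $\Re\tilde v\le-1$ in the disc. The resulting contours are admissible in (13).

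On the $u$-contour, $N\Re(f(u)-f(u_\pm))$ is at most $C-|\tilde u|^3/C$ in the disc and at most $-N/C$ outside it. Restrict $\tilde x$ to a window $[t_\pm,\epsilon N^{2/3}]$, with $t_\pm$ fixed and $\epsilon>0$ small. Outside the disc, $|\tilde x\tilde u|\le C\epsilon N$. Hence
$$\oint\big|e^{N(f(u)-f(u_\pm))-\tilde x\tilde u}\big|\,|du|\le CN^{-1/3}e^{-\tilde x}.\tag{16}$$
The same bound holds on the $v$-contour, with $\tilde y$ in place of $\tilde x$ and the sign of the integrand's exponent reversed.

### D. Convergence and independence

On the two windows, conjugate $\mathcal K$ by $e^{x(u_\pm-1)+\psi(u_\pm)}$ and pass to the local variables. This does not change the correlation determinants.

Suppose that $x$ and $y$ lie in the same window. By (13), (15) and (16), the rescaled kernel is bounded by $Ce^{-\tilde x-\tilde y}$. By dominated convergence it tends to the Airy kernel
$$\frac1{(2\pi i)^2}\iint\frac{e^{\tilde u^3/3-\tilde x\tilde u-\tilde v^3/3+\tilde y\tilde v}}{\tilde u-\tilde v}\,d\tilde u\,d\tilde v ,$$
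with both contours oriented upwards.

Suppose that they lie in different windows. Integrating (13) by parts with $\partial_u+\partial_v$ gives
$$(x-y)\mathcal K(x,y)=\frac{-1}{(2\pi i)^2}\oint\!\!\oint e^{x(u-1)-y(v-1)}\frac{(\partial_u+\partial_v)W}{u-v}\,du\,dv .$$
Since $W(u,u)=1$, the integrand is regular at $u=v$. We may therefore use the $u$-contour of the edge containing $x$ and the $v$-contour of the edge containing $y$, even if they cross. By (15) and Cauchy's estimates, the fraction is $O(N)|e^{\psi(u)-\psi(v)}|$ on these contours. Since $|x-y|$ is of order $N$, (16) bounds the rescaled kernel by $CN^{-1/3}e^{-\tilde x-\tilde y}$.

Hadamard's inequality now allows passage to the limit in the Fredholm series. The probability that both windows are empty tends to $\Pr(\mathcal W\le t_+)\Pr(\mathcal W'\le t_-)$. Finally, $a=o(N)$, so Weyl's inequalities give $l_1/N\to\mu_+$ and $l_K/N\to\mu_-$. With probability tending to one, there is thus no eigenvalue beyond the outer ends of the windows. ∎
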